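\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,cite}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ph}{\hat{\mathcal{P}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A stagnation threshold and a logarithmic law for block LU preconditioned GMRES on double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}
\noindent\hrulefill\\
{\bf Abstract.}
We ask how badly the parameters $\alpha,\beta$ of the inexact block LU preconditioner of Aslani, Kalyani and Salkuyeh can be chosen before GMRES loses its size-independent convergence. The three block approximations are symmetric positive definite, with relative spectra in fixed intervals containing $1$. We study the worst case over all such problems, in exact arithmetic and in the residual norm defined by the approximations. We find an explicit threshold $\alpha_*(\beta)$. Above it, GMRES converges linearly at a rate independent of the size. At or below it, GMRES can make no progress for $k$ steps on a system of order at most $10(k+1)$, for every $k$. For nondegenerate intervals, the worst-case number of steps needed to reach a tolerance $\eps$ is asymptotic to an explicit constant times $\ln\alpha\,\ln(1/\eps)$ as $\alpha\to\infty$ and $\eps\to0$. For $N\ge3$ blocks and unit parameters, the largest common upper spectral bound that guarantees size-independent convergence for every positive lower bound is $1+1/\lfloor (N-1)/2\rfloor$.

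\noindent\hrulefill

\section{Introduction}
Equality constrained least squares problems and several mixed finite element methods (see \cite{AKS,SH}) lead to the double saddle point problem
\begin{equation}\label{sys}
\K\mathbf{x}\equiv\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\mathbf{x}=\mathbf{b}.
\end{equation}
Here $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), and $B\in\mathbb{R}^{m\times n}$ and $C\in\mathbb{R}^{l\times m}$ have full row rank. Aslani, Kalyani and Salkuyeh \cite{AKS} recently proposed the preconditioner
\begin{equation}\label{pre}
\Ph=\begin{pmatrix}I&0&0\\-\frac1\beta B\hat A^{-1}&I&0\\0&\frac1\alpha C\hat S^{-1}&I\end{pmatrix}
\begin{pmatrix}\hat A&B^\top&0\\0&\alpha\hat S&-C^\top\\0&0&\frac1\alpha\hat Q\end{pmatrix},\qquad\alpha,\beta>0,
\end{equation}
where $\hat A,\hat S,\hat Q$ are SPD approximations of $A$, $S=BA^{-1}B^\top$ and $CS^{-1}C^\top$. With exact blocks, their stationary iteration converges for $\alpha>\frac12$, and GMRES terminates within three steps for all parameters. With inexact blocks they study eigenvalues, and they report experimentally that GMRES is robust with respect to $\alpha$. In their first example the GMRES counts do not change with $\alpha$ at all, while in their third they grow. This suggests a question different from that of optimal tuning: \emph{how wrong may the parameters be before GMRES fails, and what does a wrong value cost until then?}

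For block diagonal preconditioning with MINRES, spectral equivalence of the blocks suffices for size-independent convergence, by the bounds of Bradley and Greif \cite{BG}. Less is known for GMRES. Balani Bakrani et al.\ \cite{BBMH} bounded the eigenvalues for an inexact block triangular preconditioner. The closest earlier analysis is that of Song and Huang \cite{SH}. It covers \eqref{pre} with $\alpha=\beta=1$, and encloses the eigenvalues in a rectangle when $\lambda_{\max}(\hat A^{-1}A)$ and $\lambda_{\max}(\hat S^{-1}S)$ are at most $2$ and have product less than $2$. Eigenvalues alone, however, do not bound GMRES residuals \cite{GPS}. Residual bounds for related preconditioners come from the field of values \cite{LW,BB,CW}, and Chen and Greif \cite{CG} allow that set to contain the origin. These analyses give sufficient conditions. The effect of a scaling parameter has been studied for MINRES in \cite{FRSW,PPS} and for ADMM-preconditioned GMRES in \cite{ZW}.

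We obtain a necessary and sufficient condition. Fix numbers $0<a_1,s_1,q_1\le1\le a_2,s_2,q_2$. Let $\mathscr{C}$ be the class of all problems \eqref{sys}, of all sizes, together with SPD matrices $\hat A,\hat S,\hat Q$ such that
\begin{equation}\label{class}
\begin{gathered}
\sigma(\hat A^{-1}A)\subset[a_1,a_2],\qquad
\sigma(\hat S^{-1}B\hat A^{-1}B^\top)\subset[s_1,s_2],\\
\sigma(\hat Q^{-1}C\hat S^{-1}C^\top)\subset[q_1,q_2].
\end{gathered}
\end{equation}
This follows the way the approximations are built in the experiments of \cite{AKS}, each from the preceding one. On $\mathscr C$, GMRES converges uniformly if $\alpha$ exceeds an explicit number $\alpha_*(\beta)$, and otherwise it can stagnate for arbitrarily many steps. Thus spectral equivalence of the blocks is not sufficient, even for $\alpha=\beta=1$. In contrast, a very large $\alpha$ costs only a factor of order $\ln\alpha$. For nondegenerate intervals we find the constant in the limit of large $\alpha$ and small tolerance.

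The general tools are adapted from known ideas. Nevanlinna \cite{Nev} relates convergence for a single operator to whether its spectrum separates $0$ from $\infty$. Worst-case residuals for normal matrices are constructed in \cite{GG,Jou}. Products of polynomials for separate clusters appear in \cite{CIKM}, and the use of Green functions is surveyed in \cite{DTT}.

Section \ref{S2} establishes the threshold, and Section \ref{S3} treats large $\alpha$. Section \ref{S4} deals with any number of blocks. Examples and conclusions follow in Sections \ref{S5} and \ref{S6}.

We write $(x;y;z)$ for a stacked column vector, $\sigma(\cdot)$ for the spectrum, $\|\cdot\|$ for the $2$-norm and $\succeq$ for the semidefinite order. The set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$ is $\Pi_k$. Arithmetic is exact.

\section{The preconditioned GMRES method and its convergence}\label{S2}
Put $\D=\diag(\hat A,\hat S,\hat Q)$. We use right preconditioning and the residual norm $\|\D^{-1/2}\res\|$, which does not depend on $\alpha$ or $\beta$. Multiplying $\K$ and $\Ph$ on both sides by $\D^{-1/2}$, we may and do assume that $\D=I$. Then \eqref{class} bounds the spectra of $A$, $BB^\top$ and $CC^\top$, and
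\[
\|\res_k\|=\min_{p\in\Pi_k}\|p(\T)\res_0\|,\qquad\T=\K\Ph^{-1}.
\]
Let $R_k$ be the supremum of $\|\res_k\|/\|\res_0\|$ over the class and all real $\res_0\ne0$. We say that GMRES \emph{converges uniformly} if there is an integer $d$ with $R_k\le2^{-\lfloor k/d\rfloor}$ for all $k$. We say that it \emph{stagnates} if $R_k=1$ for all $k$.

For Euclidean GMRES on the original system, our upper bounds on residuals acquire the factor $\operatorname{cond}(\D)^{1/2}$. The lower bounds are unchanged, since their examples have $\D=I$.

In the first two lemmas, $\mathscr T$ is a family of real square matrices of arbitrary orders.

\begin{lemma}\label{runge}
Suppose that $\|\T\|\le M$ and $\|(\T+\tau I)^{-1}\|\le M$ for all $\T\in\mathscr T$ and $\tau\ge0$. Then there are $d$ and $p\in\Pi_d$ with $\|p(\T)\|\le\frac12$ for all $\T\in\mathscr T$.
\end{lemma}
\begin{proof}
Let
\[
X=\{\lambda:\ |\lambda|\le M+1,\ \operatorname{dist}(\lambda,(-\infty,0])\ge1/(2M)\}.
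\]
By the Neumann series, $\|(\T-\lambda I)^{-1}\|\le\max\{1,2M\}$ outside the interior of $X$. The compact set $X$ has connected complement and does not contain $0$. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials $\pi$ on $X$. They can be taken real, because $X$ is symmetric about the real axis. Thus $p=1-\lambda\pi$ can be made arbitrarily small on $X$, and the Cauchy integral for $p(\T)$ over $\partial X$ gives the claim.
\end{proof}

Powers of $p$ then give uniform convergence. Once $\|\T\|$ is uniformly bounded, the resolvent bound is automatic for large $\tau$, so it need only be checked on bounded intervals.

For a compact set $\Lambda\subset\mathbb C$, put $e_k(\Lambda)=\min_{p\in\Pi_k}\max_\Lambda|p|$.

\begin{lemma}\label{sums}
Suppose that each point of $\Lambda$ is an eigenvalue of a member of $\mathscr T$. Then there are a direct sum $\T$ of at most $2k+2$ members and a real unit vector $\res_0$ such that $\min_{p\in\Pi_k}\|p(\T)\res_0\|=e_k(\Lambda)$.
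\end{lemma}
\begin{proof}
Let $p_*$ attain $e_k(\Lambda)$. For each $\lambda$, $|p(\lambda)|^2$ is a convex quadratic function of the $k$ free coefficients of $p$. Consider its gradients at $p_*$, for those $\lambda\in\Lambda$ at which $|p_*|$ is maximal. Their convex hull contains $0$, since otherwise a separating direction would decrease the maximum. By Carath\'eodory's theorem, there are at most $k+1$ such points $\lambda_i$ and weights $\mu_i\ge0$ with sum $1$ for which $p_*$ minimizes $\sum_i\mu_i|p(\lambda_i)|^2$. This minimum is $e_k(\Lambda)^2$.

Choose $\T_i\in\mathscr T$ and complex unit vectors $v_i$ with $\T_iv_i=\lambda_iv_i$. Let $\T=\bigoplus_i(\T_i\oplus\T_i)$, and let $\res_0$ have the components $\sqrt{\mu_i}\,(\operatorname{Re}v_i;\operatorname{Im}v_i)$. Then $\|p(\T)\res_0\|^2=\sum_i\mu_i|p(\lambda_i)|^2$ for every real $p$.
\end{proof}

The class $\mathscr C$ is closed under blockwise direct sums, which produce direct sums of the matrices $\T$ up to a permutation. Hence $R_k\ge e_k(\Lambda)$ for every compact set $\Lambda$ of eigenvalues occurring in $\mathscr C$.

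\begin{lemma}\label{loop}
Let $\T(u)$, $0\le u\le1$, be a continuous path of real nonsingular matrices. Suppose that $\T(0)$ has a negative eigenvalue and that all eigenvalues of $\T(1)$ are positive. Then $\Lambda=\bigcup_u\sigma(\T(u))$ satisfies $e_k(\Lambda)=1$ for all $k$.
\end{lemma}
\begin{proof}
Eigenvalues can be followed continuously along a path \cite[Section II.5.2]{Kato}. So $\Lambda$ contains a curve $\lambda(u)\ne0$ with a continuous argument $\vartheta(u)$ such that $\vartheta(0)=\pi$ and $\vartheta(1)\in2\pi\mathbb Z$. Follow this curve and return along its complex conjugate, which also lies in $\Lambda$. The argument changes by $2(\vartheta(1)-\pi)\ne0$. The origin therefore lies in a bounded component of the complement of this closed curve. The maximum principle gives $\max_\Lambda|p|\ge|p(0)|=1$.
\end{proof}

We can now state the threshold. Put $\theta(a)=1+(1-a)/\beta$ and
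\begin{align}
\alpha_A&=\begin{cases}0,&a_2\le1+\beta,\\[1mm]
\dfrac{s_2}{a_2^2}\Big(\sqrt{(a_2-1)(a_2/\beta-1)}-1\Big)^2,&a_2>1+\beta,\end{cases}\label{aA}\\[1mm]
\alpha_Q&=s_2(q_2-1)\max_{\tau>0}\frac{\tau\,(1+\theta(a_1)\tau)}{(\tau+a_1)(\tau^2+2q_2\tau+q_2)}.\label{aQ}
\end{align}
The maximum exists, because the quotient is positive and tends to $0$ at both ends.

\begin{theorem}\label{main}
Let $\alpha,\beta>0$ and $\alpha_*(\beta)=\max\{\alpha_A,\alpha_Q\}$. Then GMRES with the preconditioner \eqref{pre} behaves on $\mathscr C$ as follows.

\noindent Case I: If $\alpha>\alpha_*(\beta)$, it converges uniformly.

\noindent Case II: If $\alpha\le\alpha_*(\beta)$, it stagnates. More precisely, for every $k$ there are a problem in $\mathscr C$ of order at most $10(k+1)$ and a real $\res_0\neq0$ with $\|\res_k\|=\|\res_0\|$.
\end{theorem}
\begin{proof}
For $\tau\ge0$ we have
\[
\K+\tau\Ph=\begin{pmatrix}A+\tau I&(1+\tau)B^\top&0\\-(1+\frac\tau\beta)B&\alpha\tau I-\frac\tau\beta BB^\top&-(1+\tau)C^\top\\0&(1+\tau)C&\frac\tau\alpha(I-CC^\top)\end{pmatrix}.
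\]
The pivots of block Gaussian elimination, as long as they are invertible, are
\[
W_1=A+\tau I,\qquad W_2=\alpha\tau I+Bf_\tau(A)B^\top,\qquad W_3=\tfrac\tau\alpha(I-CC^\top)+(1+\tau)^2CW_2^{-1}C^\top,
\]
where
\[
f_\tau(a)=\frac{(1+\tau)(1+\tau/\beta)}{a+\tau}-\frac\tau\beta=\frac{1+\theta(a)\tau}{a+\tau}.
\]
The function $f_\tau$ is decreasing for $a>0$, and $f_\tau(a_1)>0$.

For $(a,s,q)$ in the box $[a_1,a_2]\times[s_1,s_2]\times[q_1,q_2]$, consider the \emph{model problem} of order five,
\[
A=aI_2,\qquad B=\sqrt s\,I_2,\qquad C=(\sqrt q\ \ 0).
\]
It belongs to $\mathscr C$ and has $\det\Ph=\alpha$. Multiplying the pivots gives $\det(\T+\tau I)=\chi_2\chi_3$, with
\begin{align}
\chi_2(\tau;a,s)&=\tau(\tau+a)+\tfrac s\alpha(1+\theta(a)\tau),\label{chi2}\\
\chi_3(\tau;a,s,q)&=(\tau+a)(\tau^2+2q\tau+q)-\tfrac s\alpha(q-1)\tau(1+\theta(a)\tau).\label{chi3}
\end{align}
We claim that
\begin{equation}\label{equiv}
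\begin{aligned}
\alpha>\alpha_A&\iff\chi_2(\tau;a_2,s_2)>0\ \text{ for all }\tau\ge0,\\
\alpha>\alpha_Q&\iff\chi_3(\tau;a_1,s_2,q_2)>0\ \text{ for all }\tau\ge0.
\end{aligned}
\end{equation}
The second equivalence restates \eqref{aQ}. For the first, put $r=\sqrt{\alpha/s_2}$. The quadratic $\tau^2+(a_2+\theta(a_2)r^{-2})\tau+r^{-2}$ is positive on $[0,\infty)$ exactly when its middle coefficient exceeds $-2/r$, that is, when $a_2r^2+2r+\theta(a_2)>0$. This always holds if $a_2\le1+\beta$. Otherwise, solving for $r$ and using $1-a_2\theta(a_2)=(a_2-1)(a_2/\beta-1)$ gives \eqref{aA}.

\smallskip\noindent\emph{Case I.} Every problem in $\mathscr C$ satisfies $\underline wI\preceq W_2\preceq\overline wI$, where
\[
\underline w=\min_{s\in\{s_1,s_2\}}\big(\alpha\tau+sf_\tau(a_2)\big),\qquad\overline w=\alpha\tau+s_2f_\tau(a_1).
\]
If $f_\tau(a_2)>0$, then $\underline w>0$. If not, then $\underline w=\alpha\chi_2(\tau;a_2,s_2)/(\tau+a_2)$, which is positive by \eqref{equiv}. Thus $W_2^{-1}\succeq\overline w^{-1}I$, and
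\[
W_3\succeq\min_{q\in\{q_1,q_2\}}\Big(\frac\tau\alpha(1-q)+\frac{q(1+\tau)^2}{\overline w}\Big)I.
\]
The expression in parentheses is positive at $q_1\le1$. At $q_2$ it equals $\chi_3(\tau;a_1,s_2,q_2)/((\tau+a_1)\overline w)$, which is positive by \eqref{equiv}.

All three pivots are therefore bounded below by positive continuous functions of $\tau\ge0$ that do not depend on the problem. The block triangular factors of $\K+\tau\Ph$ then have inverses that are bounded uniformly on $\mathscr C$ and on bounded $\tau$-intervals. The same follows for $(\T+\tau I)^{-1}=\Ph(\K+\tau\Ph)^{-1}$. Finally, $\|\T\|$ is uniformly bounded by \eqref{pre} and \eqref{class}, so Lemma \ref{runge} applies.

\smallskip\noindent\emph{Case II.} Both polynomials are positive at $\tau=0$, so by \eqref{equiv} one of them has a positive root. Hence some model problem has a negative eigenvalue. Move its parameters along a segment to $(1,1,1)$. The matrices $\T$ remain nonsingular, and at the end their eigenvalues are $1$ and $1/\alpha$. Lemmas \ref{loop} and \ref{sums} give the required problem as a direct sum of at most $2k+2$ model problems.
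\end{proof}

The threshold does not involve $s_1$ or $q_1$, and it is nonincreasing in $\beta$. So $\beta$, which has no effect on the spectrum in the exact case, can decide between convergence and stagnation in the inexact one.

\begin{corollary}\label{cor}
Fix the data named in each item below. Then GMRES converges uniformly for every choice of the remaining bounds in \eqref{class} if and only if the stated condition holds.
\begin{itemize}
\item[(a)] For $a_1=a_2=s_1=s_2=1$, so that only $\hat Q$ is inexact: $\alpha\ge\frac12$.
\item[(b)] For $s_1=s_2=q_1=q_2=1$, so that only $\hat A$ is chosen freely: $\alpha\beta\ge1$.
\item[(c)] For a given $s_2$: $\alpha\ge s_2\max\{1,1/\beta\}$.
\item[(d)] For $\alpha=\beta=1$ and given $a_2,s_2,q_2$: $\ a_2(1-s_2^{-1/2})<2$ and $\frac1{s_2}+\frac1{q_2}\ge1$.
\end{itemize}
\end{corollary}
\begin{proof}
If $a_1=a_2=1$, then $\alpha_A=0$ and the maximum in \eqref{aQ} is attained at $\tau=\sqrt{q_2}$. This gives
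\begin{equation}\label{exactA}
\alpha_*(\beta)=\tfrac{s_2}2\big(1-q_2^{-1/2}\big),
\end{equation}
and (a) follows. By \eqref{aA}, $\alpha_A<s_2/\beta$, and $\alpha_A\to s_2/\beta$ as $a_2\to\infty$. This proves (b).

Since $\theta(a_1)\le2\max\{1,1/\beta\}$, the maximum in \eqref{aQ} is less than $\max\{1,1/\beta\}/q_2$. The quotient at $\tau=\sqrt{a_1}$ tends to $1/q_2$ as $a_1\to0$. Letting $q_2\to\infty$ and using the facts about $\alpha_A$ gives (c). For $\beta=1$, the same two estimates show that $\alpha_Q<1$ for all $a_1$ exactly when $s_2(1-1/q_2)\le1$. In that case we also have $\alpha_A=s_2\max\{0,1-2/a_2\}^2$, which proves (d).
\end{proof}

The condition $\alpha>\frac12$ of \cite[Theorem 1]{AKS} concerns the exact stationary iteration, and the condition $\alpha\beta>1$ of \cite[Theorem 3]{AKS} is a hypothesis for eigenvalue estimates. By (a) and (b), each of them marks an exact boundary for GMRES. Item (c) is a practical rule that needs only an upper bound for one eigenvalue.

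\section{The spectral properties and the iteration count for large $\alpha$}\label{S3}
Fix $\beta$ and the bounds in \eqref{class}. In this section $c$ denotes positive constants independent of $\alpha$ and of the problem. For large $\alpha$ the eigenvalues gather near $E$ and $\alpha^{-1}F$, where
\[
E=[a_1,a_2]\cup\{\lambda:\lambda^2-2q\lambda+q=0\text{ for some }q\in[q_1,q_2]\},\qquad F=\Big[\frac{s_1}{a_2},\frac{s_2}{a_1}\Big].
\]

\begin{proposition}\label{resolv}
Let $U\supset E$ and $V\supset F$ be bounded open sets with $0\notin\overline U$. For all sufficiently large $\alpha$ and all problems in $\mathscr C$,
\[
\sigma(\T)\subset U\cup\alpha^{-1}V,\qquad\|(\T-\lambda I)^{-1}\|\le c\alpha\quad\text{for }\lambda\in\partial U\cup\alpha^{-1}\partial V.
\]
\end{proposition}
\begin{proof}
Let $\alpha\ge1$ and $\Delta=\diag(I,I,\alpha I)$. Given $\mathbf w=(w_1;w_2;w_3)$, put $u=w_2+\beta^{-1}Bw_1$ and $v=C^\top w_3+(I-C^\top C)u$. Forward and back substitution give
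\[
\Ph^{-1}\Delta^{-1}\mathbf w=(w_1-\alpha^{-1}B^\top v;\ \alpha^{-1}v;\ w_3-Cu).
\]
Hence $\Delta\T\Delta^{-1}=\T_0+\alpha^{-1}\T_1$, where the uniformly bounded matrices $\T_0,\T_1$ are given by
\[
\T_0\mathbf w=(Aw_1;\ -Bw_1+C^\top Cu-C^\top w_3;\ Cv),\qquad\T_1\mathbf w=((I-A)B^\top v;\ BB^\top v;\ 0).
\]
The matrix $\T_0$ is block lower triangular, with diagonal blocks $A$ and
\[
H=\begin{pmatrix}C^\top C&-C^\top\\C(I-C^\top C)&CC^\top\end{pmatrix}.
\]
By the singular value decomposition of $C$, $H$ is orthogonally similar to the direct sum of a zero matrix of order $m-l$ and matrices
\[
\begin{pmatrix}q&-\sqrt q\\\sqrt q(1-q)&q\end{pmatrix},\qquad q\in[q_1,q_2],
\]
with characteristic polynomials $\lambda^2-2q\lambda+q$. Therefore $\|(\T_0-\lambda I)^{-1}\|\le c/|\lambda|$ for $\lambda\notin U\cup\{0\}$. By the Neumann series and $\operatorname{cond}(\Delta)=\alpha$, there is a constant $M$ such that
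\[
\|(\T-\lambda I)^{-1}\|\le c\alpha/|\lambda|\qquad\text{if }\lambda\notin U\text{ and }|\lambda|\ge M/\alpha.
\]
This covers $\partial U$. Enlarge $M$ so that $\overline V$ lies in the disc $|\zeta|\le M$.

It remains to treat $\lambda=\zeta/\alpha$ with $|\zeta|\le M$ and $\zeta\notin V$. With $J=\diag(0,I,0)$ we have
\[
\K-\lambda\Ph=(I-\zeta J\K^{-1})\K+O(\alpha^{-1}).
\]
The inverse of $\K$ is uniformly bounded, since the spectra of its pivots $A$, $S$, $CS^{-1}C^\top$ lie in fixed positive intervals. Its middle diagonal block is $Y=Z(Z^\top SZ)^{-1}Z^\top$, where the columns of $Z$ form an orthonormal basis of $\operatorname{null}(C)$, and $Y=0$ if $l=m$. The matrix $Y$ is symmetric, and the reciprocals of its nonzero eigenvalues lie in $F$.

Now $I-\zeta J\K^{-1}$ differs from $I$ only in its middle block row, whose diagonal block is $I-\zeta Y$. Since $\zeta\notin V$, its inverse is uniformly bounded. Thus $\|(\K-\lambda\Ph)^{-1}\|\le c$ for large $\alpha$. Multiplying by $\Ph$, whose norm is at most $c\alpha$, completes the proof.
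\end{proof}

Let $X$ be a compact connected set with more than one point. Denote by $g_X$ the Green function, with pole at infinity, of the unbounded component of its complement, extended by zero. We use two standard facts \cite{Ran,DTT}. First, every polynomial of degree at most $k$ satisfies the Bernstein--Walsh inequality
\begin{equation}\label{BW}
|p(\lambda)|\le e^{kg_X(\lambda)}\max_X|p|.
\end{equation}
Second, if $X$ is symmetric about the real axis and $0$ lies in that unbounded component, then
\begin{equation}\label{rate}
\lim_{k\to\infty}e_k(X)^{1/k}=e^{-g_X(0)}.
\end{equation}
For a positive interval $X$ whose endpoints have ratio $\kappa>1$,
\[
g_X(0)=G(\kappa):=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Define
\[
w_+=\max\Big\{\frac1{a_1}-1,\sqrt{1-\frac1{q_2}}\Big\},\qquad w_-=\max\Big\{1-\frac1{a_2},\sqrt{1-\frac1{q_2}}\Big\},
\]
\[
\kappa_E=\frac{1+\sqrt{1-q_1+q_1w_+^2}}{1-\sqrt{1-q_1+q_1w_-^2}},\qquad\kappa_F=\frac{a_2s_2}{a_1s_1}.
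\]

\begin{theorem}\label{loglaw}
Fix $\beta>0$ and the bounds in \eqref{class}. Suppose that $\kappa_E>1$ and $\kappa_F>1$, which holds in particular if $a_1<a_2$. Let $k(\eps,\alpha)$ be the least $k$ with $R_k\le\eps$. Then, as $\min\{\alpha,1/\eps\}\to\infty$,
\[
k(\eps,\alpha)=(1+o(1))\,\frac{\ln\alpha\,\ln(1/\eps)}{G(\kappa_E)\,G(\kappa_F)}.
\]
\end{theorem}
\begin{proof}
Put $L=\ln(1/\eps)$, $G_E=G(\kappa_E)$ and $G_F=G(\kappa_F)=g_F(0)$.

\smallskip\noindent$(i)$ \emph{We show that $g_E(0)=G_E$.} The substitution $w=1/\lambda-1$ turns $\lambda^2-2q\lambda+q=0$ into $w^2=1-1/q$. It therefore maps $E$ onto the cross
\[
[-w_-,w_+]\cup[-ih,ih],\qquad h=\sqrt{1/q_1-1}.
\]
In particular, $E$ is connected, has empty interior and has connected complement. The function $\xi=1+\sqrt{q_1}\,w\sqrt{1+h^2/w^2}$ maps the complement of the cross conformally onto the complement of
\[
\Big[1-\sqrt{1-q_1+q_1w_-^2},\ 1+\sqrt{1-q_1+q_1w_+^2}\,\Big].
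\]
The points $\lambda=0$ and $\lambda=\infty$ go to $\xi=\infty$ and $\xi=0$. Green functions are conformally invariant and symmetric in their two arguments, so $g_E(0)=G_E$.

\smallskip\noindent$(ii)$ \emph{Upper bound.} Fix $\eta$ with $0<3\eta<\min\{G_E,G_F\}$. Let $U=\{g_E<\eta\}$ and $V=\{g_F<\eta\}$. These sets are bounded by analytic Jordan curves, and their closures have the exterior Green functions $g_E-\eta$ and $g_F-\eta$. Proposition \ref{resolv} and the Cauchy integral give, for large $\alpha$ and every polynomial $p$,
\begin{equation}\label{cauchy}
\|p(\T)\|\le c\Big(\alpha\max_{\partial U}|p|+\max_{\alpha^{-1}\partial V}|p|\Big).
\end{equation}
There is no factor $\alpha$ in the second term, because that contour has length $O(1/\alpha)$.

By \eqref{rate}, there are fixed nonconstant real polynomials $\varphi,\psi$ with $\varphi(0)=\psi(0)=1$ and
\[
\max_{\overline V}|\varphi|\le e^{-(G_F-2\eta)\deg\varphi},\qquad\max_{\overline U}|\psi|\le e^{-(G_E-2\eta)\deg\psi}.
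\]
Take $p(\lambda)=\varphi(\alpha\lambda)^i\psi(\lambda)^j$, and write $d_1=i\deg\varphi$ and $d_2=j\deg\psi$. Choose first $i$ and then $j$ as small as possible subject to
\[
d_1\ge\frac L{G_F-3\eta},\qquad d_2\ge\frac{d_1\ln\alpha}{G_E-3\eta}.
\]
On $\partial U$ we have $|\varphi(\alpha\lambda)|^i\le(c\alpha)^{d_1}$, and on $\alpha^{-1}\partial V$ we have $|\psi(\lambda)|^j\le e^{cd_2/\alpha}$. Hence
\begin{align*}
\ln(\alpha|p|/\eps)&\le\ln\alpha+L+d_1\ln c-\eta d_2&&\text{on }\partial U,\\
\ln(|p|/\eps)&\le-\eta d_1+cd_2/\alpha&&\text{on }\alpha^{-1}\partial V.
\end{align*}
Here $d_1$ has the order of $L$ and $d_2$ has the order of $L\ln\alpha$. Both right-hand sides therefore tend to $-\infty$ as $\min\{\alpha,L\}\to\infty$. By \eqref{cauchy}, eventually $\|p(\T)\|\le\eps$ on $\mathscr C$, and so
\[
k(\eps,\alpha)\le d_1+d_2=(1+o(1))\frac{L\ln\alpha}{(G_E-3\eta)(G_F-3\eta)}.
\]
Now let $\eta\to0$.

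\smallskip\noindent$(iii)$ \emph{Lower bound.} Let $\Lambda$ be the compact set of all eigenvalues of all model problems, and let $k=k(\eps,\alpha)$. By Lemma \ref{sums}, some $p\in\Pi_k$ satisfies $|p|\le\eps$ on $\Lambda$.

Let $E_\alpha\subset\Lambda$ consist of the roots of $\chi_3(-\lambda;a,s,q)$ as $(a,s,q)$ runs through the box. This compact set is connected, since every root can be followed to the parameters $(1,1,1)$, where all three roots equal $1$. By \eqref{chi3}, $E_\alpha\to E$ in the Hausdorff metric. By the properties of $E$ found in $(i)$, the unbounded components of the complements converge to the complement of $E$ in the kernel sense. The Carath\'eodory kernel theorem \cite[Section 1.4]{Pom} gives locally uniform convergence of the normalized Riemann maps and their inverses. Thus $g_{E_\alpha}\to g_E$ uniformly near $0$. Given $\eta>0$, \eqref{BW} now provides a fixed $r>0$ such that, for large $\alpha$,
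\begin{equation}\label{circle}
\ln|p(\lambda)|+L\le k(G_E+\eta)\qquad\text{for }|\lambda|=r.
\end{equation}

For large $\alpha$, the roots of $\chi_2(-\lambda;a,s)$ are real and distinct, by \eqref{chi2}. The smaller one is continuous in $(a,s)$, and $\alpha$ times this root tends to $s/a$ uniformly. Fix a nondegenerate closed interval $F'$ in the interior of $F$. By the intermediate value theorem, $\alpha^{-1}F'\subset\Lambda$ for large $\alpha$. So $\ln|p|+L\le0$ on $\alpha^{-1}F'$.

On $|\lambda|=r$ we have $g_{F'}(\alpha\lambda)\ge\ln\alpha-c>0$ for large $\alpha$. Together with \eqref{circle}, this shows that
\[
\ln|p(\lambda)|+L\le\frac{k(G_E+\eta)}{\ln\alpha-c}\,g_{F'}(\alpha\lambda)
\]
on the boundary of the slit disc $\{|\lambda|<r\}\setminus\alpha^{-1}F'$. The left side is subharmonic there and the right side is harmonic, so the inequality holds at $\lambda=0$. This means that
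\[
k\ge\frac{L(\ln\alpha-c)}{(G_E+\eta)\,g_{F'}(0)}.
\]
Divide by $L\ln\alpha$ and take the lower limit. Then let $\eta\to0$ and let $F'$ increase to $F$.
\end{proof}

The small eigenvalues responsible for the logarithm come from $\operatorname{null}(C)$. In the following case the logarithm and the threshold both disappear.

\begin{proposition}\label{flat}
Suppose that a problem in $\mathscr C$ has $l=m$ and $\hat Q=C\hat S^{-1}C^\top$. Then for every $\alpha>0$ and $k\ge3$,
\[
\|\res_k\|\le c\Big(\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}}\Big)^{k-2}\|\res_0\|,
\]
where $c$ depends only on $\beta$, $a_2$ and $s_2$.
\end{proposition}
\begin{proof}
After the normalization $\D=I$, the matrix $C$ is orthogonal. The first two components of $\Ph^{-1}\mathbf w$ are $x=w_1-B^\top C^\top w_3$ and $C^\top w_3$. Hence $(I-\T)\mathbf w=(\Ph-\K)\Ph^{-1}\mathbf w$ has first component $(I-A)x$ and third component $0$. By induction,
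\[
(I-\T)^j\mathbf w=\big((I-A)^jx;\ (1-\beta^{-1})B(I-A)^{j-1}x;\ 0\big),\qquad j\ge2.
\]
For $p(\lambda)=(1-\lambda)^2\pi(\lambda)$ it follows that $\|p(\T)\|\le c\|\pi(A)\|$. Take for $\pi\in\Pi_{k-2}$ the scaled Chebyshev polynomial of $[a_1,a_2]$, or $\pi=1-\lambda$ if $a_1=a_2=1$.
\end{proof}

\section{Inexact block LU preconditioners with any number of blocks}\label{S4}
We turn to multiple saddle point problems \cite{SZ}. Let $\K$ be block tridiagonal with $N$ block rows. Its diagonal is $(A,0,\dots,0)$ with $A$ SPD, and its off-diagonal blocks are $\K_{j,j+1}=B_j^\top$ and $\K_{j+1,j}=-B_j$, with each $B_j$ of full row rank. Let $\mathcal L$ and $\mathcal U$ be its strictly lower and upper block parts. For an SPD matrix $\D=\diag(\hat S_1,\dots,\hat S_N)$, put
\[
\Ph=(\D+\mathcal L)\D^{-1}(\D+\mathcal U).
\]
For $N=3$ and $B_2=-C$, this is \eqref{pre} with $\alpha=\beta=1$. For $0<\delta\le1\le\gamma$, let $\mathscr C_N(\delta,\gamma)$ be the class in which $\hat S_1^{-1}A$ and all the matrices $\hat S_{j+1}^{-1}B_j\hat S_j^{-1}B_j^\top$ have their spectra in $[\delta,\gamma]$.

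\begin{theorem}\label{multi}
Let $N\ge3$ and $\nu=\lfloor(N-1)/2\rfloor$.

\noindent Case I: If $\gamma\le1+1/\nu$, GMRES converges uniformly on $\mathscr C_N(\delta,\gamma)$ for each $\delta\in(0,1]$.

\noindent Case II: If $\gamma>1+1/\nu$, it stagnates on $\mathscr C_N(\delta,\gamma)$ for all sufficiently small $\delta>0$.
\end{theorem}
\begin{proof}
Again assume that $\D=I$. The pivots of $\K+\tau\Ph$ are
\begin{equation}\label{piv}
W_1=A+\tau I,\qquad W_{j+1}=\tau I+B_j\big((1+\tau)^2W_j^{-1}-\tau I\big)B_j^\top.
\end{equation}
Let $\tau>0$, $\gamma>1$ and $\omega=\tau^2/(1+\tau)^2$. For $0<x\le1$ put
\[
D(x)=\gamma-(\gamma-1)\omega x,\qquad\Phi(x)=1-\gamma+\frac{\gamma x}{D(x)}.
\]
Since $1<D(x)<\gamma$, we have
\begin{equation}\label{Phi}
x-(\gamma-1)<\Phi(x)\le1.
\end{equation}
Suppose that $W_j\succeq\tau xI$ and $W_{j+1}\succ0$. Two applications of \eqref{piv} give
\begin{equation}\label{step}
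W_{j+1}\preceq\frac{(1+\tau)^2D(x)}{\tau x}I,\qquad W_{j+2}\succeq\tau\Phi(x)I.
\end{equation}
Both use only the upper spectral bound $\gamma$, because $(1+\tau)^2/(\tau x)-\tau>0$ and $x/D(x)-1<0$. Define $x_0=1$ and $x_{i+1}=\Phi(x_i)$ as long as $x_i>0$.

\smallskip\noindent\emph{Case I.} We may take $\gamma=1+1/\nu\le2$. Clearly $W_1\succeq\tau I$. Also $W_2\succeq\tau I$, since $(1+\tau)^2/(2+\tau)>\tau$. By \eqref{Phi}, $x_i>1-i/\nu\ge0$ for $1\le i\le\nu$. Induction with \eqref{step} gives
\[
W_j\succeq\tau x_{\lfloor(j-1)/2\rfloor}I,\qquad1\le j\le N.
\]
These bounds are positive and continuous in $\tau>0$. So $(\K+\tau\Ph)^{-1}$ is uniformly bounded for $\tau$ in compact subsets of $(0,\infty)$. At $\tau=0$, \eqref{piv} confines the spectra of all pivots to a positive interval depending only on $\delta,\gamma,N$. Thus $\K^{-1}$ is uniformly bounded, and the Neumann series covers small $\tau$. Since $\K$, $\Ph$ and $\Ph^{-1}$ are uniformly bounded, Lemma \ref{runge} applies.

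\smallskip\noindent\emph{Case II.} Decreasing $\gamma$ only shrinks the class, so we may assume that
\[
(\nu-1)(\gamma-1)<1<\nu(\gamma-1).
\]
As $\tau\to0$, we have $x_i\to1-i(\gamma-1)$ for $i\le\nu$. Fix $\tau>0$ so that $x_0,\dots,x_{\nu-1}>0>x_\nu$.

Consider $2\nu+1$ scalar blocks with all $B_j=\sqrt\gamma$ and, for the moment, $A=0$. Then $W_1=\tau$, and equality holds in \eqref{step} for $j=2i+1$ and $x=x_i$. The first $2\nu$ pivots are positive, and the last is $\tau x_\nu<0$. These signs persist for $A=\delta$ with $\delta$ small. As $\det\Ph=1$, we get $\det(\T+\tau I)<0$, so $\T$ has a negative eigenvalue.

Move $A$ and all $B_j$ linearly to $1$. Along this path $\T$ is nonsingular, and at its end $\T=I$. If $N=2\nu+2$, regard the last block as empty and take the direct sum with the scalar $N$-block problem whose data all equal $1$. The path then lies in $\mathscr C_N(\delta,\gamma)$, and Lemmas \ref{loop} and \ref{sums} give $R_k=1$.
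\end{proof}

\section{Examples}\label{S5}
The first two examples are exact calculations with $\alpha=\beta=1$. The third refers to the computations reported in \cite{AKS}.

\begin{example}\rm
Let $\hat A=A$, and let the other two intervals be $[1,4]$. By \eqref{exactA}, $\alpha_*=1$. Indeed,
\[
\chi_3(\tau;1,4,4)=(\tau+1)(\tau-2)^2.
\]
So the unweighted factorization can stagnate for any number of steps, although its leading block is exact and its Schur complement approximations have relative condition numbers at most $4$. Every $\alpha>1$ restores uniform convergence.
\end{example}

\begin{example}\rm
Let $a_2=s_2=q_2=2$ and $a_1<\frac16$. GMRES converges uniformly, by Corollary \ref{cor}(d). On the other hand,
\[
\chi_3(\tau;a_1,2,2)=\tau^3+3a_1\tau^2+4a_1\tau+2a_1.
\]
Since $12a_1^2<2a_1$, the Routh--Hurwitz criterion shows that $\T$ has a conjugate pair of eigenvalues in the open left half-plane. It also has a positive eigenvalue. Thus the stationary iteration diverges, and the field of values of $\T$ contains $0$ in every inner product. Theorem \ref{main} therefore cannot be obtained from field-of-values equivalence.
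\end{example}

\begin{example}\rm
In Example 1 of \cite{AKS}, $C$ is square and bidiagonal and $\hat S$ is diagonal. The matrix $C\hat S^{-1}C^\top$ is then tridiagonal, so it equals the tridiagonal approximation $\hat Q$ used there. Proposition \ref{flat} applies and gives a bound independent of $\alpha$. This agrees with the GMRES counts $53$, $100$, $189$, $353$ on four grids, reported identically for $\alpha=1.5$, $5$ and $10$. In Example 3 of \cite{AKS} we have $l<m$, and on the smallest grid the count rises from $24$ at $\alpha=1.5$ to $43$ at $\alpha=5$. Theorem \ref{loglaw} does not predict individual counts, but it shows that growth with $\alpha$ is unavoidable in the worst case.
\end{example}

\section{Conclusions and further questions}\label{S6}
On the class \eqref{class}, the two ways of misjudging $\alpha$ have very different worst-case costs. A value at or below $\alpha_*(\beta)$ permits complete stagnation, whereas a very large value costs a logarithmic factor. When only $s_2$ is known, the safe parameters are exactly those with $\alpha\ge s_2\max\{1,1/\beta\}$. Two questions remain open.
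\begin{itemize}
\item Lemma \ref{runge} gives no explicit rate for moderate $\alpha$. How fast does the worst-case rate deteriorate as $\alpha$ decreases to the threshold?
\item Our preconditioner is a fixed linear operator. Is there a similar threshold for flexible GMRES with inner conjugate gradient solves?
\end{itemize}

\end{document}
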